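\documentclass[11pt]{article}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Nonconvergence of the dynamic momentum power iteration\\
for normal matrices with nonreal eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The dynamic momentum method of Austin, Pollock and Zhu accelerates the power
iteration with a parameter computed from consecutive residuals. It was proposed
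for real diagonalizable matrices and analyzed for symmetric ones. We determine
when it converges, in exact arithmetic, for a real normal matrix with a simple
dominant eigenvalue. An initial vector not orthogonal to the dominant
eigenvector leads to convergence if and only if it has no component along an
eigenvector of a nonreal eigenvalue. Otherwise the residual stays bounded away
from zero, however small the nonreal eigenvalues are. If the parameter is capped,
at a value above the optimal one for the real part of the spectrum, then apart
from a borderline case a nonreal component either still prevents convergence or
drives the parameter to the cap. The proof rests on a Lyapunov function for the
coupled evolution of the iterate and the parameter. The failure extends to an
open set of matrices and initial vectors. An example shows that strong
nonnormality can restore convergence.
\end{abstract}

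\section{Introduction}\label{sec:intro}

The power iteration needs only one matrix-vector product per step, which makes
it a common choice for large nonsymmetric problems such as finding the stationary
distribution of a Markov chain. For symmetric problems it can be accelerated at
almost no cost by a heavy ball term \cite{polyak}. The best constant momentum
parameter is $\beta=\lambda_2^2/4$, where $\lambda_2$ is the second eigenvalue
in order of magnitude \cite{DS}.

Since $\lambda_2$ is rarely known, Austin, Pollock and Zhu \cite{APZ} proposed the
iteration
\begin{equation}\label{eqn:momd}
u_{k+1}=Ax_k-\beta_kh_k^{-1}x_{k-1},\qquad h_{k+1}=\nr{u_{k+1}},\qquad
x_{k+1}=h_{k+1}^{-1}u_{k+1},
\end{equation}
in which $\beta_k$ is inferred from the Rayleigh quotient and the latest ratio of
residual norms. Their method is formulated for real diagonalizable matrices, and
their convergence theorem concerns the symmetric case. The method is compared with
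restarted Lanczos for Hermitian problems in \cite{BMP}, and the residual ratio
idea is applied to gradient methods in \cite{HPXZ}.

For nonreal eigenvalues, the theory with prescribed parameters is classical.
Chebyshev acceleration converges when the unwanted eigenvalues lie inside a certain
ellipse \cite{man77,saad}, and adaptive procedures that estimate the spectrum
during the run are developed in \cite{HY,man78}. Cowal, Marshall and Pollock
\cite{CMP1} give examples with nonreal eigenvalues in which the constant choice
$\beta=\lambda_2^2/4$ fails. In \cite{CMP1,CMP2} they introduce higher order
recurrences for such spectra, with convergence proofs for the static versions
and heuristic arguments for the dynamic ones. We know of no result on the
feedback iteration \eqref{eqn:momd} when nonreal eigenvalues are present.

We therefore ask which nonreal eigenvalues the dynamic method can tolerate.
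One might expect it to tolerate at least the small ones. The static method
converges for every sufficiently small $\beta$, and the dynamic rule selects a
small $\beta_k$ whenever it observes fast convergence.

For normal matrices the answer is that it tolerates none. Let $A$ be real and
normal, with a simple dominant eigenvalue and at least one nonreal eigenvalue.
Corollary \ref{cor:main} shows that for every initial vector with a dominant
and a nonreal component, the residuals are bounded away from zero. After scaling
so that $\lambda_1=1$, their lower limit exceeds a positive constant that depends
only on $|\lambda_2|$ and the smallest nonzero imaginary part of an eigenvalue.
In particular, for normal matrices with a simple dominant eigenvalue, the method
converges from almost every initial vector exactly when the matrix is symmetric.
We obtain this from theorem \ref{thm:cap}, which also covers a natural safeguard,
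a cap on $\beta_k$.

The reason can be described informally. If $\beta$ is constant and too large,
every real subdominant mode decays at exactly the rate from which the dynamic
rule would infer this same $\beta$. A nonreal mode decays more slowly, so the
rule raises $\beta$, and it does so at every level. This is not a proof, because
$\beta_k$ need not vary slowly. Indeed, an oscillating parameter can sustain
convergence in the presence of nonreal eigenvalues, as we show for a nonnormal
matrix. Our main task is to rule out such oscillations for normal matrices.

Subsections \ref{subsec:prelim}--\ref{subsec:alg} fix the assumptions and the
algorithm. Section \ref{sec:back} collects estimates valid for arbitrary
parameter sequences. Section \ref{sec:dymo} contains the Lyapunov function and
the main results. Section \ref{sec:ex} gives examples, including the asymptotic
residual history of a $3\times3$ problem. Section \ref{sec:nonnormal} treats
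nonnormal matrices.

\subsection{Preliminaries}\label{subsec:prelim}

We use the Euclidean norm and inner product, and exact arithmetic. We say that
a real matrix has a simple dominant eigenvalue if its eigenvalues satisfy
$|\lambda_1|>|\lambda_2|\ge\dots\ge|\lambda_n|$. Then $\lambda_1$ is real.
Dividing $A$ by $\lambda_1$ changes the iterates below only by signs, so we
always take $\lambda_1=1$. Sections \ref{sec:back} and \ref{sec:dymo} use the
following assumption.

\begin{assumption}\label{assume}
The matrix $A\in\R^{n\times n}$ is normal, with $1=\lambda_1>r:=|\lambda_2|$ and
unit dominant eigenvector $\phi_1$. The initial vector $x_0\in\R^n$ is a nonzero
multiple of $\phi_1+e_0$, where $e_0\perp\phi_1$.
\end{assumption}

Let $\Lambda$ be the set of eigenvalues in whose complex eigenspaces $e_0$ has a
nonzero component. If $A$ has nonreal eigenvalues, let $b\in(0,1)$ be the
smallest nonzero value of $|\im\lambda_l|$.

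\subsection{Reference algorithm}\label{subsec:alg}

We state the method with a cap $c\in(0,1]$ on its estimate $r_k$ of $r$.
For $c=1$ the cap is inactive, and this is the dynamic momentum algorithm of
\cite[section 3]{APZ}. For each iterate, write
\[
\nu_k=(Ax_k,x_k),\qquad d_k=\nr{Ax_k-\nu_kx_k}.
\]

\begin{algorithm}{Dynamic momentum with cap $c$}\label{alg:dymo}
\begin{algorithmic}
\State From a unit vector $x_0$, compute $x_1,x_2$ by \eqref{eqn:momd} with
$\beta_0=\beta_1=0$
\State Set $r_2=\min\{d_2/d_1,1\}$
\For{$k\ge2$}
\State Set $\beta_k=\nu_k^2\min\{r_k,c\}^2/4$ and compute $x_{k+1}$ by
\eqref{eqn:momd}
\State Set $\rho_k=\min\{d_{k+1}/d_k,1\}$ and $r_{k+1}=2\rho_k/(1+\rho_k^2)$
\EndFor
\end{algorithmic}
\end{algorithm}

We stop the iteration only if some $d_k$ is zero. Under assumption \ref{assume}
we have $|\nu_k|\le1$, and hence $\beta_k\in[0,c^2/4]$.

\section{Background: momentum with prescribed parameters}\label{sec:back}

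In this section $\beta_1,\beta_2,\dots$ is any sequence in $[0,c^2/4]$. Define
\[
p_0(z)=1,\qquad p_1(z)=z,\qquad p_{k+1}(z)=zp_k(z)-\beta_kp_{k-1}(z).
\]
Iteration \eqref{eqn:momd} gives $x_k=(h_1\cdots h_k)^{-1}p_k(A)x_0$. Lemma
\ref{lem:ratio} will show that $p_k(1)>0$, so
\begin{equation}\label{eqn:ek}
x_k=\pm\frac{\phi_1+e_k}{\sqrt{1+\delta_k^2}},\qquad
e_k=\frac{p_k(A)e_0}{p_k(1)},\qquad \delta_k=\nr{e_k}=\tan\angle(x_k,\phi_1).
\end{equation}

\subsection{The static method and its ellipse}

Let $\mu_\lambda,\hat\mu_\lambda$ be the roots of $\mu^2-\lambda\mu+c^2/4=0$,
ordered so that $|\mu_\lambda|\ge c/2\ge|\hat\mu_\lambda|$. They are the
eigenvalues associated with $\lambda$ of the augmented matrix of \cite{APZ,DS}
for $\beta=c^2/4$. In particular $\mu_1=(1+\tau)/2$, where $\tau=\sqrt{1-c^2}$.
Since $\lambda\pm c=(\sqrt{\mu_\lambda}\pm\sqrt{\hat\mu_\lambda})^2$ for suitable
square roots,
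\[
\alpha(\lambda):=\tfrac12\left(|\lambda-c|+|\lambda+c|\right)
=|\mu_\lambda|+|\hat\mu_\lambda| .
\]
Thus $|\mu_\lambda|-\mu_1$ has the sign of $\alpha(\lambda)-1$. The set
$\{\alpha\le1\}$ is the filled ellipse with vertices $\pm1$ and foci $\pm c$.
For $c=1$ it is the segment $[-1,1]$. We will also use
\begin{equation}\label{eqn:immu}
\im\lambda=(|\mu_\lambda|-|\hat\mu_\lambda|)\sin(\arg\mu_\lambda),
\qquad\text{and}\qquad |\mu_\lambda|\le3/2\ \text{ for }|\lambda|\le1 .
\end{equation}

Set $\Lambda^+=\{\lambda\in\Lambda:\alpha(\lambda)>1\}$. Every element of
$\Lambda^+$ is nonreal. We call $c$ \emph{admissible} if every real
$\lambda\in\Lambda$ has $|\lambda|<c$ and no nonreal $\lambda\in\Lambda$ has
$\alpha(\lambda)=1$. The value $c=1$ is always admissible, and for it
$\Lambda^+=\Lambda\setminus\R$.

The letter $C$ denotes constants, at least one and possibly different at each
occurrence, that depend only on $c$, $r$, $b$ and $\Lambda$. For $c=1$ they depend
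only on $r$ and $b$, which may be replaced by an upper bound less than one and a
positive lower bound, respectively.

\subsection{Varying parameters}

Define
\[
t_k=\sqrt{1-4\beta_k}\in[\tau,1],\qquad D_k=c^2-4\beta_k=t_k^2-\tau^2\in[0,1].
\]
The quantity $D_k$ measures the distance of the parameter from the cap. The first
lemma is standard in the theory of three-term recurrences. Identity
\eqref{eqn:cd} is one step of the Christoffel--Darboux formula
\cite[section 3.2]{szego}.

\begin{lemma}\label{lem:ratio}
We have $p_k(1)>0$, and $a_k:=2p_k(1)/p_{k-1}(1)-1$ satisfies
\begin{equation}\label{eqn:ak}
a_1=1,\qquad a_{k+1}=\frac{a_k+t_k^2}{1+a_k},\qquad \tau\le a_k\le1,\qquad a_k>0.
\end{equation}
If $\lambda\in\Lambda$ is nonreal, then $p_k(\lambda)\ne0$. The ratio
$g_k=p_k(\lambda)/p_{k-1}(\lambda)$ lies on the same side of the real axis as
$\lambda$, and $b\le|\im g_k|\le|g_k|\le2/b$. Moreover, with $p_k=p_k(\lambda)$,
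\begin{equation}\label{eqn:cd}
|\im(p_{k+1}\overline{p_k})|
=|\im\lambda|\,|p_k|^2+\beta_k|\im(p_k\overline{p_{k-1}})| .
\end{equation}
\end{lemma}

\begin{proof}
The ratios satisfy $g_1=\lambda$ and $g_{k+1}=\lambda-\beta_k/g_k$. For
$\lambda=1$ this is the recurrence in \eqref{eqn:ak}, whose bounds follow by
induction. For nonreal $\lambda$ we have
$\im g_{k+1}=\im\lambda+\beta_k\im g_k/|g_k|^2$. This gives the sign, the lower
bound and \eqref{eqn:cd}. Finally, $|g_{k+1}|\le1+1/(4b)\le2/b$.
\end{proof}

In particular, if $\Lambda$ contains a nonreal eigenvalue, no $x_k$ is an
eigenvector and algorithm \ref{alg:dymo} never stops.

\begin{lemma}\label{lem:inside}
If $\alpha(\lambda)\le1$, then $|p_k(\lambda)|\le\alpha(\lambda)^kp_k(1)$.
If $\lambda\in[-r,r]$ and $k\ge1$, then also
$|p_k(\lambda)|\le Ck^{-1/2}p_k(1)$.
\end{lemma}

So no variation of the parameters can prevent the decay of a real subdominant
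mode or of a mode strictly inside the ellipse.

\begin{proof}
The polynomial $p_k$ is affine in each of $\beta_1,\dots,\beta_{k-1}$
separately. For any real $K$, the function $|p_k(\lambda)|-Kp_k(1)$ is
therefore convex in each parameter, and attains its maximum at a vertex of
$[0,c^2/4]^{k-1}$. A zero parameter restarts the recurrence. Hence at a vertex
$p_k=\prod_iq_{m_i}$, where $m_i\ge1$, $\sum_im_i=k$, and
\[
q_m(z)=\sum_{j=0}^m\mu_z^j\hat\mu_z^{m-j}=(c/2)^mU_m(z/c),
\]
with $U_m$ the Chebyshev polynomial of the second kind. The sum gives
$|q_m(\lambda)|\le q_m(\alpha(\lambda))$. The zeros of $q_m$ lie symmetrically
in $(-c,c)$, so $q_m(z)/z^m$ is nondecreasing for $z\ge c$. As
$c\le\alpha(\lambda)\le1$, the first claim follows.

For the second, apply the vertex reduction to the larger cube $[0,1/4]^{k-1}$.
Write $\lambda=\cos\theta$, so that
$U_m(\lambda)=\sum_{j=0}^me^{i(m-2j)\theta}=\sin((m+1)\theta)/\sin\theta$.
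Pairing consecutive terms in the sum, and using the quotient, gives
\[
\frac{|U_m(\lambda)|}{U_m(1)}\le
\min\left\{\frac{1+2r}{3},\ \frac{1}{(m+1)\sqrt{1-r^2}}\right\},\qquad m\ge1 .
\]
The product either has at least $\sqrt k$ factors or has one with
$m_i\ge\sqrt k$. In both cases it is at most $Ck^{-1/2}$.
\end{proof}

The next lemma compares the growth of a mode with its growth under the constant
parameter $c^2/4$.

\begin{lemma}\label{lem:growth}
Let $1\le j\le k$ and $\Delta=1+\sum_{i=j}^{k-1}D_i$. For nonreal
$\lambda\in\Lambda$ and any $\sigma>0$,
\begin{align}
\Big|\log\big|p_k(\lambda)/p_j(\lambda)\big|-(k-j)\log|\mu_\lambda|\Big|
&\le C\Delta,\label{eqn:gr1}\\
0\le\log\big(p_k(1)/p_j(1)\big)-(k-j)\log\mu_1
&\le\sigma(k-j)+(1+\sigma^{-1})\Delta.\label{eqn:gr2}
\end{align}
\end{lemma}

\begin{proof}
Evaluate the polynomials at $\lambda$, and put
$f_i=p_i-\hat\mu_\lambda p_{i-1}=(g_i-\hat\mu_\lambda)p_{i-1}$. By
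\eqref{eqn:immu} and lemma \ref{lem:ratio}, $g_i$ and $\hat\mu_\lambda$ lie on
opposite sides of the real axis, so $b\le|g_i-\hat\mu_\lambda|\le3/b$. Hence
$|f_i/p_i|$ and $|f_{i+1}/(\mu_\lambda f_i)|$ lie in $[C^{-1},C]$. The recurrence
gives
\begin{equation}\label{eqn:fi}
f_{i+1}=\mu_\lambda f_i+(c^2/4-\beta_i)p_{i-1},
\end{equation}
so $|f_{i+1}/(\mu_\lambda f_i)-1|\le CD_i$. These facts imply
$\big|\log|f_{i+1}/(\mu_\lambda f_i)|\big|\le CD_i$, and summation proves
\eqref{eqn:gr1}.

The middle expression in \eqref{eqn:gr2} equals
$\sum_{i=j+1}^k\log((1+a_i)/(1+\tau))$. It lies between $0$ and
$1+\sum_{i=j}^{k-1}(a_i-\tau)$. By \eqref{eqn:ak},
\[
a_{i+1}-a_i=\frac{D_i-(a_i^2-\tau^2)}{1+a_i}\le D_i-\tfrac12(a_i-\tau)^2,
\]
so $\sum_{i=j}^{k-1}(a_i-\tau)^2\le2\Delta$. Now use
$a_i-\tau\le\sigma+(a_i-\tau)^2/(4\sigma)$.
\end{proof}

\section{Dynamic momentum with nonreal eigenvalues}\label{sec:dymo}

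We now let algorithm \ref{alg:dymo} choose the parameters. Until corollary
\ref{cor:main}, we assume that $c$ is admissible and that $\Lambda$ contains a
nonreal eigenvalue. We will show that while $x_k$ is close to $\pm\phi_1$, the
average of $D_k$ is small. By lemma \ref{lem:growth}, any mode outside the
ellipse must then grow relative to the dominant one.

\subsection{The parameter rule near the dominant eigenvector}

Let $w_k=(I-A)e_k$. From \eqref{eqn:ek},
\[
\nu_k=\frac{1+(Ae_k,e_k)}{1+\delta_k^2},\qquad
d_k^2=\frac{\nr{w_k}^2}{1+\delta_k^2}-\frac{(w_k,e_k)^2}{(1+\delta_k^2)^2}.
\]
Since $|(Ae_k,e_k)|\le r\delta_k^2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eqn:meas0}
|\nu_k|\le1-\tfrac{1-r}{2}\min\{\delta_k^2,1\},\qquad \nu_k\ge1-2\delta_k^2,\qquad
\frac1{1+\delta_k^2}\le\frac{d_k}{\nr{w_k}}\le1 .
\end{equation}
To leave room for the perturbations of section \ref{sec:nonnormal}, we will use
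only the weaker bounds
\begin{equation}\label{eqn:meas}
|\nu_k|\le1-\tfrac{1-r}{4}\min\{\delta_k^2,1\},\qquad \nu_k\ge1-3\delta_k^2,\qquad
\frac1{1+2\delta_k^2}\le\frac{d_k}{\nr{w_k}}\le1+2\delta_k^2 .
\end{equation}

Define
\[
\xi_k=\frac{1-t_k}{1+t_k}\,\frac{\nr{w_{k-1}}^2}{\nr{w_k}^2}.
\]
The next lemma says that near the eigenvector, either $\xi_k$ is close to one
or the parameter is close to the cap.

\begin{lemma}\label{lem:acc}
Let $k\ge3$ and $10\max\{\delta_{k-1},\delta_k\}\le\eta\le1$. Then
$\xi_k\le1+\eta$. If $r_k<c$ then $\xi_k\ge1-\eta$, and if $r_k\ge c$ then
$D_k\le\eta^2$.
\end{lemma}

\begin{proof}
Put $\delta=\max\{\delta_{k-1},\delta_k\}\le1/10$. The function
$\psi(y)=y/(1+\sqrt{1-y^2})$ is increasing on $[0,1]$, with
\[
\psi(r_k)=\rho_{k-1},\qquad \psi\big(2\sqrt{\beta_k}\big)^2=\frac{1-t_k}{1+t_k}.
\]
By \eqref{eqn:meas}, we have $0\le1-\nu_k^2\le6\delta^2$, and
$(d_k/d_{k-1})^2\nr{w_{k-1}}^2/\nr{w_k}^2$ lies between
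$(1+2\delta^2)^{-4}\ge1-\delta$ and $(1+2\delta^2)^4\le1+\delta$. Since
$\psi(2\sqrt{\beta_k})\le\psi(r_k)\le d_k/d_{k-1}$, we get $\xi_k\le1+\delta$.

If $r_k\ge c$, then $D_k=c^2(1-\nu_k^2)\le\eta^2$. If $r_k<c$, then
$\psi(r_k)=d_k/d_{k-1}$ and $2\sqrt{\beta_k}=\nu_kr_k$. The inequality
$\sqrt{1-x^2y^2}\le\sqrt{1-x^2}+\sqrt{1-y^2}$ shows that
$\psi(\nu_kr_k)\ge\psi(\nu_k)\psi(r_k)$. Also
$\psi(\nu_k)^2\ge1-2\sqrt{1-\nu_k^2}\ge1-5\delta$. Thus
$\xi_k\ge(1-5\delta)(1-\delta)\ge1-\eta$.
\end{proof}

\subsection{Convergence theory}

Let $\omega_\lambda$ be the squared norm of the component of $w_0$ in the
eigenspace of $\lambda$. With sums over $\Lambda$ and polynomials evaluated at
$\lambda$, define
\[
N_k=\sum\omega_\lambda|p_k|^2,\qquad
S_k=4\sum\omega_\lambda|p_k-\mu_\lambda p_{k-1}|^2,\qquad
W_k=\sum\omega_\lambda|\im(p_k\overline{p_{k-1}})| .
\]
Normality gives $N_k=p_k(1)^2\nr{w_k}^2$. The energy $S_k$ measures how far the
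modes are from growing by their factors $\mu_\lambda$. Only nonreal eigenvalues
contribute to the Wronskian $W_k$. Both $N_k$ and $W_k$ are positive. We also set
\[
X_k=\frac{\beta_kN_{k-1}}{N_k},\qquad Y_k=\frac{(1+t_k)^2}{(1+a_k)^2}\le4,
\qquad\text{so that}\qquad X_k=\xi_kY_k .
\]

\begin{lemma}\label{lem:energy}
For $k\ge1$,
\begin{align}
S_{k+1}+\tfrac13b^2D_kW_{k+1}&\le\beta_kS_k+D_k(1-X_k)N_k,\label{eqn:E1}\\
\sqrt{S_{k+1}}&\le\sqrt{\beta_kS_k}+c^{-1}D_k\sqrt{N_k},\label{eqn:E2}\\
W_{k+1}&\ge(\beta_k+b^2)W_k,\label{eqn:E3}\\
N_k&\le C(S_k+W_k).\label{eqn:E4}
\end{align}
\end{lemma}

\begin{proof}
Fix $\lambda\in\Lambda$ and omit it from the notation. Let
$\theta=4\beta_k/c^2\in[0,1]$ and $\zeta=|\mu|/|\hat\mu|\ge1$. The recurrence is
equivalent to
\begin{equation}\label{eqn:convex}
p_{k+1}-\mu p_k=\hat\mu\big[\theta(p_k-\mu p_{k-1})+(1-\theta)p_k\big].
\end{equation}
The triangle inequality, with $|\hat\mu|\le c/2$ and $\theta\le\sqrt\theta$,
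gives \eqref{eqn:E2}. Next apply to \eqref{eqn:convex} the identity
$|\theta x+(1-\theta)y|^2=\theta|x|^2+(1-\theta)|y|^2-\theta(1-\theta)|x-y|^2$.
Since $4\zeta|\hat\mu|^2=c^2$ and $\theta|\mu|^2=\zeta\beta_k$, we obtain
\[
4\zeta|p_{k+1}-\mu p_k|^2
=4\beta_k|p_k-\mu p_{k-1}|^2+D_k\big(|p_k|^2-\zeta\beta_k|p_{k-1}|^2\big).
\]
Division by $\zeta$ yields
\[
4|p_{k+1}-\mu p_k|^2+D_k(1-\zeta^{-1})|p_k|^2
\le4\beta_k|p_k-\mu p_{k-1}|^2+D_k\big(|p_k|^2-\beta_k|p_{k-1}|^2\big).
\]
For nonreal $\lambda$, \eqref{eqn:immu} gives $1-\zeta^{-1}\ge2b/3$, and lemma
\ref{lem:ratio} gives $|p_k|^2\ge(b/2)|\im(p_{k+1}\overline{p_k})|$. Summing with
weights $\omega_\lambda$ proves \eqref{eqn:E1}.

Inequality \eqref{eqn:E3} follows from \eqref{eqn:cd} and $|p_k|\ge b|p_{k-1}|$.
For \eqref{eqn:E4}, a real $\lambda$ satisfies
$4|p_k-\mu p_{k-1}|^2\ge4(\im\mu)^2p_{k-1}^2=(c^2-\lambda^2)p_{k-1}^2$, and a
nonreal one satisfies $|\im(p_k\overline{p_{k-1}})|\ge b|p_{k-1}|^2$. By
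admissibility, $N_{k-1}\le C(S_k+W_k)$. Finally,
$N_k\le S_k/2+(9/2)N_{k-1}$ by the triangle inequality.
\end{proof}

The last term of \eqref{eqn:E1} is the energy supplied by the variation of the
parameter. To control it we introduce
\[
s_k=\frac{S_k}{N_{k-1}},\qquad G_k=\frac{s_k+\tau^2+a_k^2}{a_k},\qquad
Q_k=\frac{S_k}{W_k},\qquad \gamma_k=\frac{|t_k-a_k|}{1+a_k}\le1 .
\]

\begin{lemma}\label{lem:lyap}
Under the hypotheses of lemma \ref{lem:acc}, with $C$ independent of $\eta$,
\begin{align}
\log(1+G_{k+1})&\le\log(1+G_k)-\tfrac12\gamma_k^2+C\eta,\label{eqn:L1}\\
Q_{k+1}+\tfrac13b^2D_k&\le\frac{Q_k}{1+4b^2}+C(\gamma_k+\eta)(1+Q_k).
\label{eqn:L2}
\end{align}
\end{lemma}

By \eqref{eqn:ak}, $\gamma_k$ vanishes exactly when the growth factor of the
dominant mode is unchanged by step $k$. Thus \eqref{eqn:L1} limits the
oscillation of the iteration. Inequality \eqref{eqn:L2} shows that without
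oscillation the parameter must approach the cap.

\begin{proof}
We drop the index $k$ and write a prime for the index $k+1$. We first claim that
\begin{equation}\label{eqn:sprime}
s'\le Ys+D(1-Y)+C\eta(Ys+D).
\end{equation}
If $|\xi-1|\le\eta$, this follows from $X=\xi Y$ and the consequence
$s'\le Xs+D(1-X)$ of \eqref{eqn:E1}. Otherwise lemma \ref{lem:acc} gives
$D\le\eta^2$ and $\xi\le1+\eta$. Then \eqref{eqn:E2} yields
\[
s'\le(1+\eta)Xs+(1+\eta^{-1})D^2/c^2\le(1+\eta)^2Ys+2\eta D/c^2 .
\]
Since $a\ge\tau$, we also have $Y-1\le3(t-\tau)\le3\sqrt D\le3\eta$. Hence
$D(1-Y)\ge-3\eta D$, and \eqref{eqn:sprime} follows in this case too.

The recurrence \eqref{eqn:ak} implies two identities, each checked by multiplying
by $(1+a)^2$:
\begin{equation}\label{eqn:ident}
a'=Ya+\gamma^2,\qquad (a')^2+t^2(1-Y)=Ya^2-2t\gamma^2 .
\end{equation}
Add $\tau^2+(a')^2$ to \eqref{eqn:sprime} and use $D=t^2-\tau^2$. By
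\eqref{eqn:ident},
\[
a'G'\le YaG-2t\gamma^2+C\eta(Ys+D)=a'G-(G+2t)\gamma^2+C\eta(Ys+D).
\]
Here $Ys\le YaG\le a'G$ and $D\le t^2\le2a'$. Moreover $a'\le1$ and
$a'\le a+t^2\le G+2t$, so $a'(1+G)\le2(G+2t)$. Dividing by $a'$, we conclude that
\[
1+G'\le(1+G)\left(1-\tfrac12\gamma^2+C\eta\right),
\]
which proves \eqref{eqn:L1}.

For \eqref{eqn:L2}, note that $D(1-X)\le2\gamma+4\eta$. This is clear if
$D\le\eta^2$. Otherwise $1-X\le1-Y+4\eta\le2\gamma+4\eta$. Now divide
\eqref{eqn:E1} by $W'$. By \eqref{eqn:E3} and \eqref{eqn:E4},
\[
\frac{\beta S}{W'}\le\frac{\beta}{\beta+b^2}\,Q\le\frac{Q}{1+4b^2},\qquad
\frac{N}{W'}\le\frac{N}{b^2W}\le C(1+Q).\qedhere
\]
\end{proof}

Let $\delta_k^+$ and $\delta_k^-$ be the norms of the components of $e_k$
associated with $\Lambda^+$ and $\Lambda\setminus\Lambda^+$. Lemma
\ref{lem:ratio} gives $\delta_{k+1}^+\ge b\,\delta_k^+$. Lemma \ref{lem:inside}
and admissibility give $\delta_k^-\le\delta_0\min\{1,Ck^{-1/2}\}$.
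In the next two statements, $\delta_*$, $\sigma$ and $\eps_1$ depend on the same
data as $C$.

\begin{lemma}\label{lem:escape}
Suppose $\Lambda^+\ne\emptyset$. There are $\delta_*\in(0,1/10]$ and $\sigma>0$
with the following property. If $2\le j\le k$ and $\delta_i\le\delta_*$ for all
$j\le i\le k$, then
\begin{equation}\label{eqn:escape}
\delta_k^+\ge C^{-1}e^{\sigma(k-j)}(\delta_j^+)^C .
\end{equation}
\end{lemma}

Every visit to this neighborhood of the eigenvector is therefore finite. Its
depth is controlled by the size of $\delta^+$ on entry.

\begin{proof}
We may assume $k>j$. Choose $\sigma>0$ with
$|\mu_\lambda|/\mu_1\ge e^{3\sigma}$ on $\Lambda^+$. For $c=1$ we can take
$e^{3\sigma}=1+b$, because $|\mu_\lambda|+|\hat\mu_\lambda|\ge1$ and
$|\mu_\lambda|-|\hat\mu_\lambda|\ge b$. Applying lemma \ref{lem:growth} to each
$\lambda\in\Lambda^+$, and using $D_j\le1$, gives
\begin{equation}\label{eqn:esc1}
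\log(\delta_k^+/\delta_j^+)\ge2\sigma(k-j)-C\Big(1+\sum_{i=j+1}^{k-1}D_i\Big).
\end{equation}

Let $\eta=10\delta_*$, to be chosen below. Lemma \ref{lem:lyap} applies at every
index $j<i\le k$. We have $4b^2/(1+4b^2)\ge b^2/3$ and
$(Q_i+D_i)/(1+Q_i)\ge D_i$. Hence \eqref{eqn:L2} implies
\[
\log(1+Q_{i+1})\le\log(1+Q_i)-\tfrac13b^2D_i+C(\gamma_i+\eta).
\]
Define the Lyapunov function
\[
\Phi_i=\log(1+Q_i)+\eta^{-1/2}\log(1+G_i)\ge0 .
\]
By \eqref{eqn:L1} and
$C\gamma_i\le\frac12\eta^{-1/2}\gamma_i^2+\frac12C^2\eta^{1/2}$, we have
$\Phi_{i+1}\le\Phi_i-\frac13b^2D_i+C\sqrt\eta$. Therefore
\[
\sum_{i=j+1}^{k-1}D_i\le C\Phi_{j+1}+C\sqrt\eta\,(k-j).
\]
None of the constants so far depends on $\eta$. Fix $\eta\le1$ so small that
\eqref{eqn:esc1} becomes
\begin{equation}\label{eqn:esc2}
\log(\delta_k^+/\delta_j^+)\ge\sigma(k-j)-C(1+\Phi_{j+1}).
\end{equation}

It remains to bound $\Phi_{j+1}$. Since $\delta_j,\delta_{j+1}\le1$ and
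$p_{j+1}(1)\le p_j(1)$, we have $S_{j+1}\le C(N_{j+1}+N_j)\le Cp_j(1)^2$. By
\eqref{eqn:cd} and $|1-\lambda|\ge1-r$, both $W_{j+1}$ and $N_j$ are at least
$b(1-r)^2p_j(1)^2(\delta_j^+)^2$. Finally, \eqref{eqn:ak} and \eqref{eqn:meas}
give
\[
a_{j+1}\ge\tfrac12t_j^2\ge\tfrac12(1-\nu_j^2)\ge\tfrac18(1-r)(\delta_j^+)^2 .
\]
Thus $1+Q_{j+1}\le C(\delta_j^+)^{-2}$ and $1+G_{j+1}\le C(\delta_j^+)^{-4}$.
Substitution in \eqref{eqn:esc2} proves \eqref{eqn:escape}.
\end{proof}

\begin{prop}\label{prop:floor}
Suppose $\Lambda^+\ne\emptyset$. There is $\eps_1>0$ such that
$\liminf_k\delta_k^+\ge\eps_1$. For each $M\ge1$ there is also
$\eps_0\in(0,1/M]$, depending only on $M$ and the same data as $C$, such that
$\delta_0\le M$ and $\delta_0^+\ge1/M$ imply $\delta_k^+\ge\eps_0$ for every $k$.
\end{prop}

\begin{proof}
Take $M$ with $\delta_0\le M$ and $\delta_0^+\ge1/M$. Choose $k_0\ge2$, depending
only on $M$ and the constants, so that $\delta_k^-\le\delta_*/2$ for $k\ge k_0$.
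For $k\le k_0$ we have $\delta_k^+\ge b^{k_0}/M$.

Let $k\ge k_0$. If $\delta_k>\delta_*$, then $\delta_k^+\ge\delta_*/2$.
Otherwise let $j\ge k_0$ be the least index such that $\delta_i\le\delta_*$ for
all $j\le i\le k$. If $j>k_0$, then $\delta_{j-1}>\delta_*$, so
$\delta_j^+\ge b\delta_*/2$. Lemma \ref{lem:escape} gives
$\delta_k^+\ge C^{-1}(b\delta_*/2)^C$, a bound independent of $M$. If $j=k_0$,
the same lemma gives
\[
\delta_*\ge\delta_k^+\ge C^{-1}e^{\sigma(k-k_0)}(b^{k_0}/M)^C .
\]
This last case occurs for only finitely many $k$. Both claims follow.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:cap}
Let assumption \ref{assume} hold, let $\Lambda$ contain a nonreal eigenvalue,
and run algorithm \ref{alg:dymo} with an admissible cap $c$.
\begin{enumerate}
\item[(i)] If $\alpha(\lambda)>1$ for some $\lambda\in\Lambda$, then
$\inf_kd_k>0$ and
\begin{equation}\label{eqn:floor}
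\liminf_{k\to\infty}\ \min\big\{d_k,\ \sin\angle(x_k,\phi_1),\ 1-|\nu_k|\big\}
\ge\eps,
\end{equation}
where $\eps>0$ depends only on $c$, $r$, $b$ and $\Lambda$.
\item[(ii)] Otherwise $c<1$, the iterates converge to $\pm\phi_1$, and
\[
\beta_k\to\frac{c^2}{4},\qquad
d_k^{1/k}\to\max_{\lambda\in\Lambda}\frac{|\mu_\lambda|}{\mu_1}<1 .
\]
\end{enumerate}
\end{theorem}

In case (ii) the limiting parameter is independent of the spectrum. The method
converges at the rate of the static method with the largest parameter that the
cap allows.

\begin{proof}
(i) Since $\nu_k$ is real and $A$ is normal,
\begin{equation}\label{eqn:dlow}
d_k\ge\frac{b\,\delta_k^+}{\sqrt{1+(\delta_k^+)^2+(\delta_k^-)^2}}.
\end{equation}
The right side is increasing in $\delta_k^+$, while $\delta_k^-\le\delta_0$ and
$\delta_k^-\to0$. The claims follow from proposition \ref{prop:floor},
\eqref{eqn:ek} and \eqref{eqn:meas}.

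(ii) Here $\alpha(\lambda)<1$ for the nonreal elements of $\Lambda$, which forces
$c<1$. The real elements have $\alpha(\lambda)=c<1$. By lemma \ref{lem:inside},
$\delta_k\to0$ geometrically. For large $k$ we may apply lemma \ref{lem:lyap} with
the summable sequence $\eta_k=10\max\{\delta_{k-1},\delta_k\}$. Inequality
\eqref{eqn:L1} gives $\sum\gamma_k^2<\infty$. Then \eqref{eqn:L2} reads
\[
Q_{k+1}+\tfrac13b^2D_k\le\big((1+4b^2)^{-1}+o(1)\big)Q_k+o(1),
\]
so $Q_k\to0$ and $D_k\to0$. This proves $\beta_k\to c^2/4$.

For large $k$, \eqref{eqn:E4} and lemma \ref{lem:ratio} give
$N_k\le CW_k\le C\sum_{\lambda\notin\R}\omega_\lambda|p_k(\lambda)|^2$. Lemma
\ref{lem:growth}, with $\sigma$ arbitrary, now shows that
\[
N_k^{1/(2k)}\to\max_{\lambda\in\Lambda\setminus\R}|\mu_\lambda|,\qquad
p_k(1)^{1/k}\to\mu_1 .
\]
Real elements of $\Lambda$ have $|\mu_\lambda|=c/2$ and do not affect the maximum.
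Since $d_k/\nr{w_k}\to1$, the rate follows.
\end{proof}

\begin{cor}\label{cor:main}
Let assumption \ref{assume} hold, and run the dynamic momentum algorithm of
\cite{APZ}, that is, algorithm \ref{alg:dymo} with $c=1$. The iterates reach or
converge to $\pm\phi_1$ if and only if $\Lambda\subset\R$. If
$\Lambda\not\subset\R$, then $\inf_kd_k>0$, and \eqref{eqn:floor} holds with a
constant $\eps>0$ depending only on $r$ and $b$.
\end{cor}

\begin{proof}
If $\Lambda\subset\R$, we are in the symmetric case considered in \cite{APZ}.
Lemma \ref{lem:inside} gives $\delta_k\le C\delta_0k^{-1/2}$. If the algorithm
stops, its last iterate is an eigenvector not orthogonal to $\phi_1$, and so
equals $\pm\phi_1$. If $\Lambda\not\subset\R$, apply theorem \ref{thm:cap}(i),
whose constants depend only on $r$ and $b$ when $c=1$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Stochastic matrices and inverse iteration}

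Let $P$ be the cyclic shift on $\R^n$ with $n\ge3$, and let $\mathbf 1$ be the
vector of ones. For a damping factor $\theta\in(0,1)$, the PageRank matrix of the
directed cycle is
\begin{equation}\label{eqn:google}
A=\theta P+\frac{1-\theta}{n}\mathbf 1\mathbf 1^T .
\end{equation}
It is positive and circulant, hence normal, with eigenvalues $1$ and
$\theta e^{2\pi ij/n}$ for $1\le j<n$. A coordinate vector has a component along
every eigenvector. From such a start the power iteration converges at rate
$\theta$. By corollary \ref{cor:main}, the dynamic momentum method does not
converge for any $\theta$.

The corollary also applies to the accelerated inverse iteration of
\cite[section 5]{APZ}. Suppose $A$ is real and normal with a nonreal eigenvalue.
Let $z$ be a real shift outside the spectrum whose nearest eigenvalue is unique
and simple. Then $(A-zI)^{-1}$ is normal, with a simple dominant eigenvalue and a
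nonreal eigenvalue. The accelerated inverse iteration therefore fails to converge
from almost every initial vector, however accurate the shift is.

\subsection{A small imaginary pair}

The failure may occur below any practical tolerance. To see its scale, consider
\[
A_b=\begin{pmatrix}1&0&0\\0&0&-b\\0&b&0\end{pmatrix},\qquad
x_0=\frac1{\sqrt3}\begin{pmatrix}1\\1\\1\end{pmatrix}.
\]
The power iteration converges at rate $b$. Theorem \ref{thm:cap} shows that
algorithm \ref{alg:dymo} fails if $c^2>1-b^2$. If $c^2<1-b^2$, it converges at
the rate $(b+\sqrt{b^2+c^2})/(1+\sqrt{1-c^2})$, which is worse than $b$. Without
a cap, the gradual loss of convergence follows an explicit law.

\begin{prop}\label{prop:tanh}
Fix $T>0$, and run algorithm \ref{alg:dymo} with $c=1$ on $A_b$ and $x_0$. As
$b\to0$, uniformly for $1\le k\le T/b$,
\[
\frac{d_k}{d_{k-1}}=\tanh(kb)+\bigo(b),\qquad\text{and}\qquad
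\log d_{\lfloor T/b\rfloor}=\frac1b\int_0^T\log\tanh s\,ds
+\bigo\Big(\log\frac1b\Big).
\]
The implied constants depend only on $T$.
\end{prop}

Since $\int_0^\infty\log\tanh s\,ds=-\pi^2/8$, the residual falls at least to
$\exp(-(\pi^2/8-o(1))/b)$. The positive floor in corollary \ref{cor:main} can
thus be exponentially small in $1/b$. We do not prove a matching lower bound for
the whole run.

\begin{proof}
Put $y_k=\delta_k/\delta_{k-1}$ and $R_k=\sqrt{(1-a_k)/(1+a_k)}$. Then
$p_k(1)/p_{k-1}(1)=1/(1+R_k^2)$. For $\lambda=ib$, the ratios of lemma
\ref{lem:ratio} are imaginary, with $|g_{k+1}|=b+\beta_k/|g_k|$. Write
$\varrho_k=\psi(2\sqrt{\beta_k})$, so that
$\beta_k=\varrho_k^2/(1+\varrho_k^2)^2$. The recurrences for $a_k$ and $g_k$
become
\begin{equation}\label{eqn:Ry}
R_{k+1}=\varrho_k\left[1+\frac{(1+\varrho_k^2)(\varrho_k^2-R_k^2)}{1+R_k^2}
\right]^{-1/2},\qquad
y_{k+1}=b(1+R_{k+1}^2)+\frac{R_{k+1}^2}{y_k}.
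\end{equation}
The two initial power steps give $\delta_2=\sqrt2\,b^2$ and $\beta_2=\bigo(b^2)$.
Hence $y_3$ and $R_3$ are $\bigo(b)$.

Let $\bar y=(1+\tanh T)/2$, and consider indices $3\le k\le T/b$ for which
$y_3,\dots,y_k\le\bar y$. For these, $\delta_{k-1}$ and $\delta_k$ are
$\bigo(b^2)$. As $\nr{w_k}=\sqrt{1+b^2}\,\delta_k$, we have
$d_k/d_{k-1}=y_k(1+\bigo(b^4))<1$. Thus $r_k<1$, and lemma \ref{lem:acc} gives
$\varrho_k=y_k(1+\bigo(b^2))$.

Set $z_k=y_k-R_k$, and let $E$ stand for terms of size $\bigo(b^2+z_k^2)$. For
small $z_k$, the first equation in \eqref{eqn:Ry} gives
$R_{k+1}=y_k(1-y_kz_k+E)$. Substitution in the second yields
\begin{align*}
z_{k+1}-b&=-y_k^2(z_k-b)+E,\\
y_{k+1}&=y_k+b(1-y_k^2)-2y_k^2(z_k-b)+E .
\end{align*}
Since $z_3=\bigo(b)$ and $y_k\le\bar y<1$, induction in the first line gives
$|z_k-b|=\bigo(b\bar y^k+b^2)$ for small $b$. The second line is then Euler's
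method with step $b$ for $y'=1-y^2$, with perturbations whose absolute values sum
to $\bigo(b)$. The discrete Gronwall inequality gives $y_k=\tanh(kb)+\bigo(b)$,
and likewise at the next index. For small $b$, the condition $y_k\le\bar y$
therefore persists up to $T/b$. This proves the first claim, which is immediate
for $k=1,2$.

We also have $y_k\ge b$, and $\tanh(kb)$ is comparable to $kb$. Hence
$\log y_k=\log\tanh(kb)+\bigo(1/k)$. Sum over $k$ and compare the monotone sum
with its integral to obtain the second claim.
\end{proof}

\section{Dynamic momentum for nonnormal matrices}\label{sec:nonnormal}

In this section $c=1$. We first show that the failure does not depend on exact
normality.

\begin{theorem}\label{thm:open}
Given $r<1$, $b>0$ and $M\ge1$, there are $\kappa,\eps>0$ with the following
property. Let $A=TA_0T^{-1}$, where $T$ is real and $\nr{T-I}\le\kappa$. Suppose
that $A_0$ is real and normal with $\lambda_1=1$ and $|\lambda_2|\le r$, and that
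its nonreal eigenvalues satisfy $|\im\lambda|\ge b$. Suppose also that
$T^{-1}x_0$ satisfies assumption \ref{assume} for $A_0$, with $\delta_0\le M$ and
$\delta_0^+\ge1/M$. Then algorithm \ref{alg:dymo} applied to $A$ and $x_0$ has
$d_k\ge\eps$ for all $k$.
\end{theorem}

Consider a real normal matrix with distinct eigenvalues, one of them dominant and
one nonreal. By continuity of simple eigenvalues and their eigenvectors, every
sufficiently close real matrix has the above form after scaling. So in every
dimension $n\ge3$ the method fails on a nonempty open set of pairs $(A,x_0)$.
This set includes the matrices \eqref{eqn:google} with coordinate vectors as
initial vectors.

\begin{proof}
The vector $T^{-1}x_k$ is a multiple of $p_k(A_0)T^{-1}x_0$. Define $e_k$, $w_k$
and $\delta_k^\pm$ from these vectors and $A_0$. Let $y$ be the unit vector along
$T^{-1}x_k$, with Rayleigh quotient $\tilde\nu_k$ and residual norm $\tilde d_k$
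for $A_0$. These satisfy \eqref{eqn:meas0} whenever $p_k(1)>0$.

The residual norm is the minimum of $\nr{Ax_k-\nu x_k}$ over real $\nu$. Hence
$\chi^{-1}\tilde d_k\le d_k\le\chi\tilde d_k$, where $\chi=(1+\kappa)/(1-\kappa)$.
The vector $z=A_0y-\tilde\nu_ky$ is orthogonal to $y$ and has norm at most one, so
\[
|\nu_k-\tilde\nu_k|=\frac{|(Tz,Ty)|}{\nr{Ty}^2}\le\frac{3\kappa}{(1-\kappa)^2}.
\]
Let $\eps_0$ be the constant of proposition \ref{prop:floor}. By these
comparisons, we can fix $\kappa\le1/2$ so small that the computed $\nu_k$ and
$d_k$ satisfy \eqref{eqn:meas} whenever $\delta_k\ge b\eps_0$.

We show by induction that \eqref{eqn:meas} holds and $\delta_k^+\ge\eps_0$ for
every $k$. Both hold for $k=0$. If they hold at all indices less than $k$, then
the parameters used to form $x_k$ lie in $[0,1/4]$. Lemma \ref{lem:ratio} gives
$p_k(1)>0$ and $\delta_k^+\ge b\eps_0$, so \eqref{eqn:meas} holds at index $k$.
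The proof of the bound $\delta_k^+\ge\eps_0$ in proposition \ref{prop:floor} uses
only the parameter rule and \eqref{eqn:meas} at indices up to $k$. It therefore
applies here, and completes the induction. Finally, \eqref{eqn:dlow} holds for
$\tilde d_k$, with $\delta_k^-\le M$. This gives the lower bound on $d_k$.
\end{proof}

For an arbitrary diagonalizable matrix, a weaker conclusion remains true.

\begin{prop}\label{prop:osc}
Let $A$ be real and diagonalizable with simple dominant eigenvalue $1$. Suppose
the eigenvector expansion of $x_0$ has nonzero components for $1$ and for a
nonreal eigenvalue $\lambda$. If $\sin\angle(x_k,\phi_1)\to0$, then the sequence
$\beta_k$ does not converge.
\end{prop}

\begin{proof}
Suppose $\beta_k\to\beta$. As $\nu_k\to1$, we have $\beta\le1/4$ and
$\rho_k\to\rho:=\psi(2\sqrt\beta)$. Define $\mu_\lambda$, $\hat\mu_\lambda$ and
$\mu_1$ with $\beta$ in place of $c^2/4$. Then $\rho=\sqrt\beta/\mu_1$ and
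$|\mu_\lambda|>\sqrt\beta$.

The parameters are nonnegative and bounded. As in lemmas \ref{lem:ratio} and
\ref{lem:growth}, it follows that $|g_k|$ and $|g_k-\hat\mu_\lambda|$ are bounded
above and away from zero. Identity \eqref{eqn:fi} gives
$f_{k+1}/f_k\to\mu_\lambda$, so $|p_k(\lambda)|^{1/k}\to|\mu_\lambda|$. Also
$\limsup|p_k(1)|^{1/k}\le\mu_1$, because the companion matrices of this
recurrence converge to a matrix of spectral radius $\mu_1$.

For large $k$, the coefficient of $\phi_1$ in $x_k$ is bounded away from zero.
Since $|\lambda-\nu_k|\ge|\im\lambda|$, the residual $d_k$ is at least a positive
constant times $|p_k(\lambda)/p_k(1)|$. Hence
$\liminf d_k^{1/k}\ge|\mu_\lambda|/\mu_1>\rho$. If $\rho<1$, this contradicts
$d_{k+1}/d_k\to\rho$. If $\rho=1$, it contradicts the boundedness of $d_k$.
\end{proof}

Convergence with an oscillating parameter does occur. Some restriction on
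nonnormality is therefore necessary in theorem \ref{thm:open}.

\begin{prop}\label{prop:rescue}
Let
\[
A=\begin{pmatrix}1&0\\0&B\end{pmatrix},\qquad
B=\begin{pmatrix}0&-1/400\\25&0\end{pmatrix},
\]
so that the eigenvalues of $A$ are $1$ and $\pm i/4$. Let $x_0$ be a multiple of
$(1,e_0^T)^T$, with $e_0\in\R^2$, and put $w_0=(I-B)e_0$. If
$\nr{Bw_0}>20\nr{w_0}$ and $e_0$ is sufficiently small, then algorithm
\ref{alg:dymo} converges to the dominant eigenvector.
\end{prop}

\begin{proof}
Put $w_k=p_k(B)w_0/p_k(1)$, $m_k=p_k(1)/p_{k-1}(1)$ and
$\ell_k=|p_k(i/4)/p_{k-1}(i/4)|$. Then
\[
m_{k+1}=1-\beta_k/m_k,\qquad \ell_{k+1}=1/4+\beta_k/\ell_k .
\]
We have $B^2=-I/16$, and $p_k$ has the parity of $k$. Hence
$\nr{p_k(B)w_0}=|p_k(i/4)|\nr{w_0}$ for even $k$. For odd $k$ there is an
additional factor $4\nr{Bw_0}/\nr{w_0}>80$.

The block structure gives $\nu_k=1+\bigo(\nr{w_k}^2)$ and
$d_k=\nr{w_k}(1+\bigo(\nr{w_k}^2))$. Take $e_0$ so small that
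$\nr{w_k}\le\nr{w_1}$ implies $\nu_k^2\le1.04$ and
$|d_k/\nr{w_k}-1|\le0.01$. While this condition holds, $\beta_k\le0.26$ and
$0.25\le\ell_{k+1}\le1.29$.

Let $k\ge2$ be even. Suppose that $m_k\ge0.7$ and that $\nr{w_i}\le\nr{w_1}$ for
$1\le i<k$, as is true for $k=2$. Then
\[
\frac{\nr{w_k}}{\nr{w_{k-1}}}\le\frac{1.29}{80\cdot0.7}<0.024 .
\]
Thus $r_k\le0.05$ and $\beta_k\le0.001$. It follows that
\[
\frac{\nr{w_{k+1}}}{\nr{w_{k-1}}}=\frac{\ell_k/4+\beta_k}{m_k-\beta_k}<\frac12,
\qquad m_{k+1}\ge0.998,\qquad m_{k+2}\ge1-\frac{0.26}{0.998}>0.7 .
\]
The hypotheses therefore hold at $k+2$, and $w_k\to0$ by induction.
\end{proof}

\section{Conclusion}\label{sec:conc}

For a real normal matrix with a simple dominant eigenvalue, we have characterized
the convergence of the dynamic momentum method from every initial vector with a
dominant component. Any nonreal component prevents convergence, including in
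cases where the power iteration is very fast. An admissible cap restores
convergence exactly when the eigenvalues present in the initial error lie inside
its ellipse, and the parameter then tends to the cap. Both statements come from a
Lyapunov function that limits the oscillation of the parameter near the
eigenvector. The failure persists for nearly normal matrices, while strong
nonnormality can prevent it.

Two questions remain. We have not described the long-time behavior of the
nonconvergent iterates. We also do not know whether the dynamic higher order
methods of \cite{CMP1,CMP2} drift in the same way when an eigenvalue lies outside
every dilate, by a factor at most one, of their stability regions.

\end{document}
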